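# Noise-induced chaos in learning: a taxonomy of 2 × 2 and zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

When players learn from noisy payoffs, does the noise merely blur the deterministic dynamics? We show that it can instead create chaos, in the sense of a positive largest Lyapunov exponent. We study Experience-Weighted Attraction learning with full weight on forgone payoffs, small memory loss $\alpha$ and bounded intensity of choice $\beta$.

For Gaussian payoff noise of any fixed size, we classify all non-degenerate $2\times2$ games. Games with a pure Nash equilibrium are never chaotic. Every game with a cycle of best responses is non-chaotic for $\beta\le c_-\alpha^{2/3}$, and chaotic from every initial condition for $\beta\ge c_+\alpha^{2/3}$. Without noise, learning in these games converges globally up to $\beta$ of order $\alpha^{1/2}$. Between the two scales we find the exact asymptotics of the exponent. The same formula holds for the exponent of the Jacobians along the trajectory when the noise comes from sampling the opponent's moves.

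We then consider zero-sum games of any size with a unique equilibrium. Under Gaussian payoff noise, and for $K\sqrt\alpha\le\beta\le\beta_0$, learning is chaotic if and only if the equilibrium is not pure. All constants depend on the game and the noise.

**Key Words:** Learning in Games, EWA Learning, Exponential Weights, Lyapunov Exponents, Noise-Induced Chaos.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

In which games does learning forget small differences in the players' initial attitudes, and in which does it amplify them? Pangallo, Sanders, Galla and Farmer (2017), henceforth PSGF, classified Experience-Weighted Attraction (EWA) learning in $2\times2$ games through the stability of its deterministic fixed points. Their simulations showed chaos when the game has a cycle of best responses and the players adapt fast enough to destabilize the fixed point. From numerical examples they concluded that noise only blurs this picture. They also conjectured that unstable learning becomes more common as the number of strategies grows.

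This paper derives the taxonomy of the noisy dynamics. Cycles of best responses are indeed what separates chaotic from non-chaotic $2\times2$ games. However, chaos does not begin where the fixed point loses stability. That happens when the intensity of choice $\beta$ is of order $\alpha^{1/2}$, where $\alpha$ is the memory loss. Noisy learning becomes chaotic at the much smaller scale $\alpha^{2/3}$. Table 1 summarizes the results in terms of the largest Lyapunov exponent $\lambda$.

| Game | Range | Result with noise |
|---|---|---|
| $2\times2$, pure equilibrium | all $\beta$ | $\lambda<0$ |
| $2\times2$, best-response cycle | $\beta\ll\alpha^{2/3}$ | $\lambda\sim-\alpha$ |
| | $\alpha^{2/3}\ll\beta\ll\alpha^{1/2}$ | $\lambda\sim\text{const}\cdot\beta^2\alpha^{-1/3}>0$, although deterministic learning converges globally |
| | $\beta\gtrsim\alpha^{1/2}$ | $\lambda>0$ |
| Zero-sum, any size, unique equilibrium | $\alpha^{1/2}\ll\beta\le\beta_0$ | $\lambda>0$ exactly when the equilibrium is not pure |

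*Table 1: The taxonomy under Gaussian payoff noise, for small $\alpha$ and bounded $\beta$. The $2\times2$ games are assumed non-degenerate.*

The exponent $2/3$ has a simple explanation. Noise keeps the players at a distance of order $r=\beta/\sqrt\alpha$ from the fixed point, around which they rotate. Wider orbits rotate more slowly, so nearby trajectories are sheared apart at a rate of order $\beta r^2$. The noise turns this shear into exponential separation once it outweighs the memory loss, that is, once $\beta^3\gg\alpha^2$. When $r$ is large the players use nearly pure strategies and we need a different argument, which works for any number of strategies.

**Related literature.** Chaotic learning was found numerically by Sato et al. (2002), Galla and Farmer (2013) and PSGF. Rigorous results for exponential weights mostly concern one-dimensional maps that arise from congestion games at large learning rates (Palaiopanos et al., 2017; Bielawski et al., 2022, 2026). In zero-sum games, Cheung and Piliouras (2019) proved that learning without memory loss expands volume, which does not give a positive asymptotic exponent. With memory loss, the continuous-time dynamics converges (Leonardos et al., 2021).

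Work on noisy learning has studied quasi-cycles in a linear approximation (Galla, 2009), stability and time averages (Mertikopoulos and Moustakas, 2010; Bravo and Mertikopoulos, 2017), and escape to the boundary of the simplex (Bailey et al., 2021; Engel and Piliouras, 2023). We know of no earlier proof of a positive exponent for learning in generic zero-sum games without a saddle point, or of the threshold $\alpha^{2/3}$.

Our methods come from the theory of random dynamical systems. The mechanism described above is shear-induced chaos (Lin and Young, 2008), which Chemnitz and Engel (2023) established for the Hopf normal form. Appendix B uses the rescaling of Pinsky and Wihstutz (1988), in the way Baxendale and Goukasian (2002) applied it to planar Hamiltonian diffusions.

Appendix D starts from the idea of Bedrossian, Blumenthal and Punshon-Smith (2022) that a small exponent bounds a Fisher information. They reach a contradiction through hypoellipticity and the homogeneity of a smooth limiting flow. Our limiting flow is a discontinuous best-response flow, and the contradiction comes from the surfaces on which the players switch strategies.

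**Organization of the paper.** Section 2 defines the classes of games and Section 3 the learning model. Section 4 gives the taxonomy for $2\times2$ games, and Section 5 treats larger games. Section 6 concludes. The proofs are in the appendices.

## 2 Classes of games

In a $2\times2$ game, let $x$ and $y$ be the probabilities with which Row and Column play strategy 1. Write $Ay+B$ for Row's expected gain from playing strategy 1 instead of strategy 2, and $Cx+D$ for Column's. The product $AC$ is a positive multiple of the coordination parameter of PSGF.

The game is *non-degenerate* if neither gain vanishes against a pure strategy. It then belongs to one of three classes.

- **Dominance-solvable games.** At least one gain has no zero in $[0,1]$.
- **Coordination and anticoordination games.** Both gains have a zero in $(0,1)$, and $AC>0$.
- **Discoordination games.** Both gains have a zero in $(0,1)$, and $AC<0$.

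The first two classes have a pure Nash equilibrium. In the third, best responses form a cycle and the unique equilibrium $(x^*,y^*)$ is mixed. Matching Pennies with payoffs $\pm1$ has $A=4$ and $C=-4$.

We also consider $m\times n$ zero-sum games, with $m,n\ge2$, in which Row receives $\Pi_{ij}$ and Column receives $-\Pi_{ij}$.

## 3 The learning model

### 3.1 EWA learning with noise

Each player keeps an attraction $Q_i$ for every pure strategy $i$, and plays $i$ with probability proportional to $e^{\beta Q_i}$. The attractions evolve as

$$Q_i(t+1)=(1-\alpha)Q_i(t)+(\text{payoff observed for } i \text{ at time } t).$$

This is the benchmark form of EWA (Camerer and Ho, 1999) used by PSGF: experience is at its steady state and forgone payoffs have full weight. We consider two sources of noise.

- **Payoff noise.** Each observed payoff is the expected payoff against the opponent's mixed strategy, plus an independent $N(0,\sigma^2)$ shock. Here $\sigma>0$ is fixed and arbitrary.
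- **Sampling noise.** Payoffs are evaluated against $T$ independent moves of the opponent, with $T$ fixed. This is the stochastic model of PSGF. Ordinary repeated play corresponds to $T=1$.

### 3.2 Transformed coordinates

Let $z=(u,v)\in\mathbb R^d$, with $d=m+n-2$, collect each player's log-odds relative to a reference strategy. With a superscript $+$ for the next time step,

$$z^+=(1-\alpha)z+\beta X(z)+\beta\xi. \tag{1}$$

Here $X$ is the bounded vector of expected payoff differences. The noise $\xi$ has conditional mean zero and positive definite covariance $\Sigma$.

In a $2\times2$ game, $u=\log\frac{x}{1-x}$, $v=\log\frac{y}{1-y}$ and $X=(Ay+B,\,Cx+D)$. Payoff noise has $\Sigma=2\sigma^2I$. Sampling noise has $\Sigma=T^{-1}\operatorname{diag}\big(A^2y(1-y),\,C^2x(1-x)\big)$. Throughout the paper,

$$r=\beta/\sqrt\alpha .$$

### 3.3 The largest Lyapunov exponent

Let $M(z)=(1-\alpha)I+\beta DX(z)$ and $M_t=M(z_{t-1})\cdots M(z_0)$. For a stationary trajectory, define

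$$\lambda=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|M_t\|. \tag{2}$$

We call learning *chaotic* if $\lambda>0$.

Under payoff noise, $M_t$ is the derivative of $z_t$ with respect to $z_0$. So $\lambda$ is the rate at which two infinitesimally close pairs of players separate when they face the same shocks.

In this case the chain has a positive continuous transition density and satisfies $\mathbb E[|z^+|\mid z]\le(1-\alpha)|z|+\text{const}$. By Harris's theorem (Meyn and Tweedie, 2009) it has a unique stationary density $\rho>0$. Moreover $\mathbb Ez_t$ converges exponentially fast, uniformly over bounded sets of initial conditions. By the Furstenberg–Kesten theorem, $t^{-1}\log\|M_t\|\to\lambda$ almost surely for almost every $z_0$. In discoordination and zero-sum games $M(z)$ is invertible. Since $z_1$ has a density, the limit then holds for **every** $z_0$.

Under sampling noise, a stationary law exists by compactness, and our results hold for any such law. Definition (2) then follows the convention of multiplying deterministic Jacobians along a noisy trajectory (Crutchfield et al., 1982). It is not a pathwise derivative: with the realized moves held fixed, the update is a contraction.

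## 4 Taxonomy of noisy learning dynamics

### 4.1 Fixed point analysis

For $\beta\ll\sqrt\alpha$, the usual diagnostics all indicate equilibrium play.

**Proposition 1.** *In a discoordination game, the noiseless dynamics has a unique fixed point $\bar z$, which tends to the Nash equilibrium as $\alpha/\beta\to0$. For $\alpha\le1/2$:*

*(i) There is $c>0$ such that all noiseless trajectories converge to $\bar z$ whenever $r\le c$.*

*(ii) With either noise and bounded $r$, all stationary moments of $(z-\bar z)/r$ are bounded uniformly in $\alpha$ and $\beta$. The autocorrelations of each player's moves are $O(r)$, uniformly over positive lags.*

The proof is in Appendix A.

### 4.2 The onset of chaos

For a discoordination game, put $s_x=x^*(1-x^*)$ and $s_y=y^*(1-y^*)$, and evaluate $\Sigma$ at the equilibrium. Define

$$\omega=\sqrt{|AC|s_xs_y},\qquad \tau=\frac{1-s_x}{12|C|s_x}+\frac{1-s_y}{12|A|s_y},\qquad \vartheta=|C|s_x\Sigma_{11}+|A|s_y\Sigma_{22}.$$

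These measure the frequency of small cycles, their shear and the strength of the noise.

**Theorem 1.** *Fix a discoordination game, with either payoff noise or sampling noise.*

*(i) There is $K$ such that, for small $\alpha$ and $r\le1$,*

$$|\lambda/\alpha+1|\le K\big(\beta^3/\alpha^2+r+\alpha\big).$$

*(ii) Let $\alpha\to0$ and $\beta/\alpha^{2/3}\to\infty$, with $r$ bounded. Then $\lambda/(\beta^2\alpha^{-1/3})$ eventually lies between two positive constants. If moreover $r\to0$, then*

$$\lambda\sim\gamma\,\Gamma(4/3)\Big(\frac{\tau\omega\vartheta}{2}\Big)^{2/3}\frac{\beta^2}{\alpha^{1/3}},\qquad \gamma=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}. \tag{3}$$

The proof is in Appendix B. For Matching Pennies with $T=1$, the coefficient in (3) is about $0.163$.

Consider the range $\alpha^{2/3}\ll\beta\ll\alpha^{1/2}$. Deterministic learning converges from everywhere, the noisy mixed strategies concentrate at the Nash equilibrium, and the autocorrelations of the moves vanish in the limit. Nevertheless $\lambda/\alpha\to+\infty$. PSGF proposed the persistence of moves as an experimental signature of unstable learning. That signature is asymptotically absent in this chaotic regime.

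### 4.3 All non-degenerate 2 × 2 games

**Theorem 2.** *Fix a non-degenerate $2\times2$ game with payoff noise, and any $\beta_{\max}>0$. There are $\alpha_0,c_-,c_+>0$ such that the following holds for all $0<\alpha<\alpha_0$ and $0<\beta\le\beta_{\max}$.*

*(i) If the game has a pure Nash equilibrium, then $\lambda<0$.*

*(ii) If it is a discoordination game, then $\lambda<0$ for $\beta\le c_-\alpha^{2/3}$, and $\lambda>0$ for $\beta\ge c_+\alpha^{2/3}$.*

The proof is in Appendix C. The deterministic simulations of PSGF show chaotic bands alternating with periodic windows. With payoff noise and long memory, there are no non-chaotic windows above $c_+\alpha^{2/3}$.

## 5 Extensions

### 5.1 Zero-sum games of any size

The link between chaos and the absence of a pure equilibrium extends to larger zero-sum games. We assume only that the equilibrium is unique, which holds for almost every payoff matrix. It need not use all the strategies.

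**Theorem 3.** *Fix a zero-sum game with a unique Nash equilibrium and payoff noise. There is $\beta_0>0$ such that, as $r\to\infty$ with $\beta\le\beta_0$,*

$$\frac\lambda\alpha\longrightarrow\begin{cases}-1&\text{if the equilibrium is pure,}\\+\infty&\text{otherwise.}\end{cases}$$

*In particular, there is $K$ such that for $K\sqrt\alpha\le\beta\le\beta_0$, learning is chaotic if and only if the equilibrium is not pure.*

*If the equilibrium is fully mixed, $\beta_0$ can be chosen arbitrarily. The conclusion also holds, with arbitrary $\beta_0$, for every discoordination game.*

The proof is in Appendix D. For any fixed $\beta\le\beta_0$, however small, the dichotomy applies once memory is long enough.

### 5.2 Random payoff matrices

Draw the entries of $\Pi$ independently from a Gaussian distribution. This is the perfectly anticorrelated ensemble of PSGF. The equilibrium is almost surely unique, and it is pure with probability $m!\,n!/(m+n-1)!$ (Goldman, 1957).

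**Corollary.** *Consider such a random game with payoff noise. The probability that, for every sufficiently small fixed $\beta$, learning is chaotic for all sufficiently small $\alpha$ is exactly*

$$1-\frac{m!\,n!}{(m+n-1)!}.$$

This equals $1/3$ for $2\times2$ games, $7/10$ for $3\times3$ games and about $0.96$ for $5\times5$ games. It tends to one as the games grow. In this ensemble, and with payoff noise and long memory, chaos therefore becomes prevalent in the way PSGF anticipated.

## 6 Conclusion

With Gaussian payoff noise and long memory, a non-degenerate $2\times2$ game can be chaotic exactly when it has no pure equilibrium. The same criterion decides chaos in zero-sum games with a unique equilibrium, in the range of Theorem 3. In discoordination games the onset is at $\beta$ of order $\alpha^{2/3}$, where deterministic learning is still globally convergent. The stability of the deterministic fixed point therefore does not determine the sensitivity of noisy learning.

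Several questions remain open. We do not show that $\lambda$ changes sign only once between $c_-\alpha^{2/3}$ and $c_+\alpha^{2/3}$. For sampling noise, our results cover only discoordination games with $\beta=O(\sqrt\alpha)$. For larger zero-sum games they cover only $\beta\gg\sqrt\alpha$, and we do not treat larger general-sum games.

## A Proof of Proposition 1

In all the appendices, $\alpha\le1/2$ and $\hat\beta=\beta/(1-\alpha)$. Unless stated otherwise, the constants $c,K>0$ are independent of $\alpha$ and $\beta$. They may change from line to line. We write $\mathrm{KL}$ for relative entropy and $H''$ for the Hessian of $H$.

### A.1 The energy

Suppose $AC<0$. Relabelling strategies if necessary, take $A>0>C$. A fixed point $\bar z$ exists by Brouwer's theorem. Let $\bar x,\bar y$ be its probabilities, and define

$$H=H_1(u)+H_2(v)=|C|\,\mathrm{KL}(\bar x\|x)+A\,\mathrm{KL}(\bar y\|y),\qquad \bar X=X-X(\bar z)=(\partial_vH,-\partial_uH).$$

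The function $H$ is strictly convex with bounded Hessian. It vanishes at $\bar z$, and $|\bar X|^2=|\nabla H|^2\le K\min(1,H)$. Equation (1) becomes

$$z^+-\bar z=(1-\alpha)\big(z-\bar z+\hat\beta(\bar X+\xi)\big).$$

Since $\nabla H\cdot\bar X=0$, any fixed point satisfies $(z-\bar z)\cdot\nabla H(z)=0$, and so equals $\bar z$. Convexity and Taylor's theorem give

$$H(z^+)\le(1-\alpha)\big[H+\hat\beta\,\nabla H\cdot\xi+K\beta^2(|\bar X|^2+|\xi|^2)\big]. \tag{4}$$

Without noise, $H(z^+)\le(1-\alpha)(1+K\beta^2)H(z)$. This proves (i).

In a discoordination game, define $H_*$ like $H$ but with $(x^*,y^*)$ in place of $(\bar x,\bar y)$. Then $\nabla H_*\cdot X=0$, so $\alpha\bar z=\beta X(\bar z)$ implies $\bar z\cdot\nabla H_*(\bar z)=0$. By convexity $H_*(\bar z)\le H_*(0)$, so $\bar z$ is bounded uniformly in $\alpha,\beta$. If $\alpha/\beta\to0$, then $X(\bar z)\to0$, and $\bar z$ tends to the equilibrium.

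For (ii), put

$$Z=(z-\bar z)/r,\qquad h=H/r^2.$$

By (4), $h^+\le(1-\alpha)[h+\eta+K\alpha(1+|\xi|^2)]$, where $\mathbb E[\eta\mid z]=0$ and $|\eta|\le K\sqrt{\alpha h}\,|\xi|$. All stationary moments are finite because $X$ is bounded. Expanding the $k$th power gives

$$\mathbb Eh^k\le(1-\alpha)\big[\mathbb Eh^k+K_k\alpha(1+\mathbb Eh^{k-1})\big].$$

By induction, every moment of $h$ is uniformly bounded. For bounded $\bar z$ we have $H\ge c\min(|z-\bar z|,|z-\bar z|^2)$. Hence $|Z|\le K(\sqrt h+rh)$, which gives the moment bounds.

Finally, let $I_t$ indicate that Row plays strategy 1 at time $t$. For $k\ge1$, $\operatorname{Cov}(I_t,I_{t+k})=\operatorname{Cov}(I_t,x_{t+k})=O(r)$, while $\operatorname{Var}I_t\ge c$. The same holds for Column. ∎

### A.2 The period

Let $\mathcal T(E)$ be the period of the flow $\dot z=\bar X$ on the curve $H=E$.

**Lemma A.1.** *The function $\mathcal T'/\mathcal T$ is positive and jointly continuous in $(E,\bar x,\bar y)$ for $E\ge0$. It equals $\tau$ at $(0,x^*,y^*)$.*

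*Proof.* We use the Laplace transform method of Rothe (1985). The period is the derivative of the enclosed area, so its Laplace transform is $\int e^{-sH}dz$. Each of the two factors is a Beta integral:

$$\int e^{-s\,\mathrm{KL}(p\|x)}du=\frac{\Gamma(ps)\Gamma((1-p)s)}{\Gamma(s)\,p^{ps}(1-p)^{(1-p)s}}.$$

Binet's formula states that

$$\Gamma(s)=\sqrt{2\pi}\,s^{s-1/2}e^{-s}\exp\int_0^\infty e^{-st}\frac{\ell(t)}t\,dt,\qquad \ell(t)=\tfrac12\coth\tfrac t2-\tfrac1t.$$

The function $\ell$ is positive and increasing, and $\ell(t)\sim t/12$ at zero. Hence

$$k_{p,a}(E)=\frac1E\Big[\ell\Big(\frac E{ap}\Big)+\ell\Big(\frac E{a(1-p)}\Big)-\ell\Big(\frac Ea\Big)\Big]$$

is positive, bounded and continuous on $[0,\infty)$. With $k=k_{\bar x,|C|}+k_{\bar y,A}$, we obtain

$$\int_0^\infty e^{-sE}\mathcal T(E)\,dE=\frac{\mathcal T(0)}s\exp\int_0^\infty e^{-sE}k(E)\,dE.$$

Therefore $\mathcal T'=\mathcal T(0)\sum_{j\ge1}k^{*j}/j!$, a locally uniformly convergent series of convolution powers. At the equilibrium, $k(0)=\tau$. ∎

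## B Proof of Theorem 1

We keep the notation of Appendix A, with $r$ and $\bar z$ bounded. We write $O_*(a)$ for a quantity bounded by $a$ times a fixed polynomial in $|Z|$ and $|\xi|$. Its stationary mean is $O(a)$. A dot denotes the derivative along the flow $\dot z=\bar X$, $\dot\zeta=DX\,\zeta$, where $\zeta$ is a tangent vector.

### B.1 Coordinates adapted to the rotation

Let $U=\operatorname{sgn}(u-\bar u)\sqrt{2H_1}$ and $V=\operatorname{sgn}(v-\bar v)\sqrt{2H_2}$. These are smooth diffeomorphisms of $\mathbb R$. Their derivatives, and also $1/U'$ and $1/V'$, grow at most polynomially. The variable $W_0=V+iU$ satisfies $\dot W_0=iw_0W_0$, with $w_0=U'V'$.

Write $\log w_0=\text{const}+\operatorname{Re}(\kappa W_0)+O(|W_0|^2)$. We remove the linear term by setting

$$W=W_0\exp\big(-i\chi_0(|W_0|)\operatorname{Im}(\kappa W_0)\big).$$

Here $\chi_0$ is a smooth cutoff that equals 1 near zero and vanishes when $|\kappa W_0|\ge1/2$ or $|W_0|\ge1$. We choose it independently of $\bar z$. Then $W=Re^{i\theta}$ is a smooth global coordinate, with

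$$H=R^2/2,\qquad\dot\theta=w:=w_0\big(1-\chi_0\operatorname{Re}(\kappa W_0)\big)=\text{const}+O(R^2).$$

Define the shear $S=\partial_H\log w$, with the derivative taken at fixed $\theta$. Both $S$ and $\dot w/R^2$ are $O_*(1)$. Differentiating $\mathcal T=\oint d\theta/w$ shows that the time average of $S$ over an orbit is $-\mathcal T'/\mathcal T$.

For a tangent vector $\zeta$, put $a=dH(\zeta)$ and $b=d\theta(\zeta)/w$. Define the norm

$$\|\zeta\|_z^2=\frac{|dW(\zeta)|^2}{w^2}=\frac{a^2}{w^2R^2}+R^2b^2,$$

which is smooth in $z$, including at $\bar z$. Direct differentiation gives

$$\dot a=0,\qquad\dot b=Sa,\qquad\frac12\frac d{dt}\|\zeta\|_z^2=R^2Sab-\frac{\dot w\,a^2}{w^3R^2}. \tag{5}$$

### B.2 A formula for the exponent, and part (i)

Let $\zeta^+=(I+\hat\beta DX(z))\zeta$. This matrix and its inverse are bounded. Start $z$ from its stationary law and $\zeta$ from an independent uniform direction. Then $\mathbb E\log|M_t\zeta|=\mathbb E\log\|M_t\|+O(1)$.

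Any weak limit of the time-averaged laws of $z$ and the direction of $\zeta$ is stationary. Under such a law,

$$\lambda=\log(1-\alpha)+\mathbb E\log\big(|\zeta^+|/|\zeta|\big). \tag{6}$$

By stationarity, we may replace $|\cdot|$ in (6) by any $z$-dependent norm that is comparable to it up to polynomial factors.

Use the norm $\|\cdot\|_z$. Since $|a|\le wR\|\zeta\|_z$ and $R|b|\le\|\zeta\|_z$, equation (5) shows that $\log\|\zeta\|_z$ has flow derivative $O_*(r^2)$. Taylor's theorem and $\mathbb E[\xi\mid z,\zeta]=0$ now give

$$\lambda=\log(1-\alpha)+O(\beta r^2+\alpha r+\beta^2).$$

This proves (i). The argument uses only $AC<0$ and the boundedness of $\bar z$.

### B.3 The one-step expansion

For part (ii), set

$$\varepsilon=\alpha^{2/3}/\beta\to0,\qquad\Lambda=\beta^2\alpha^{-1/3}=\alpha/\varepsilon^2=\beta r^2\varepsilon\to0.$$

Define $Y=\big(a/r,\ \varepsilon\,dW(\zeta)/w\big)\in\mathbb R\times\mathbb C$ and the norm $N=|Y|$. Put $Y_1=a/r$ and $Y_2=\varepsilon rb$. Then

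$$N^2=Y_1^2\Big(1+\frac{\varepsilon^2}{2hw^2}\Big)+2hY_2^2.$$

Let $N_0^2=Y_1^2+2hY_2^2$, and let $\phi=[Y_1:Y_2]$ be the corresponding point of the projective line.

Normalize $N=1$, so that $|\zeta|=O_*(1/\varepsilon)$. The linear map $\zeta\mapsto Y$ is $O_*(1)$. Its $z$-derivatives are $O(1/r)$ in the first component and $O_*(\varepsilon)$ in the second. Since $z^+-z=\beta(\bar X+\xi)-\alpha rZ$, Taylor's theorem gives

$$Y^+-Y=\big(\sqrt\Lambda\ \xi\cdot H''\varepsilon\zeta,\ 0\big)+O_*(\varepsilon\sqrt\Lambda),\qquad\mathbb E[Y^+-Y\mid z,\zeta]=\beta\dot Y+O_*(\varepsilon\Lambda),$$

$$Z^+-Z=O_*(\varepsilon\sqrt\Lambda),\qquad\mathbb E[Z^+-Z\mid z]=\beta\dot Z+O_*(\varepsilon^2\Lambda).$$

We apply these estimates to $G=\log N$ and to $G=\chi(Z)f(\phi)$, where $f$ is smooth and $\chi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. The variable $Y_2$ is the imaginary part of the quotient of the second component of $Y$ by $W/r$. So both choices of $G$ are functions of $(Z,Y)$ whose first three derivatives are uniformly bounded in a fixed neighbourhood of the current point.

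The indicator of leaving that neighbourhood is $O_*(\Lambda^k)$ for every $k$. Also $|G^+-G|=O_*(1/\varepsilon)=O_*(\Lambda^{-1/4})$ always. Therefore

$$\mathbb E[G^+-G\mid z,\zeta]=\beta\dot G+\tfrac\Lambda2\big|\Sigma^{1/2}H''\varepsilon\zeta\big|^2\partial_{Y_1}^2G+O_*\big(\Lambda(\varepsilon+\sqrt\Lambda)\big). \tag{7}$$

By (5), $\beta\dot Y_2=\Lambda SY_1$ and

$$\beta\tfrac d{dt}\log N=\Lambda\big(2hSY_1Y_2+O_*(\varepsilon)\big)=O_*(\Lambda).$$

On compact subsets of $\{Z\ne0\}$ we have $\varepsilon\zeta=Y_2\dot Z+O(\varepsilon)$, where $\dot Z=\bar X/r$. Introduce

$$\mathcal L_Z=SY_1\partial_{Y_2}+\tfrac12\mathcal V\,Y_2^2\partial_{Y_1}^2,\qquad\mathcal V=|\Sigma^{1/2}H''\dot Z|^2.$$

Equation (7) now has two consequences. First, stationarity gives

$$\beta\,\mathbb E[f\,\dot Z\cdot\nabla\chi]+\Lambda\,\mathbb E[\chi\,\mathcal L_Zf]=o(\Lambda). \tag{8}$$

Second,

$$\Lambda^{-1}\mathbb E[\log(N^+/N)\mid z,\zeta]=\mathcal L_Z\log N_0+o(1) \tag{9}$$

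uniformly on compact subsets of $\{Z\ne0\}$. The left side of (9) is $O_*(1)$ everywhere.

### B.4 Passing to the limit

Take a subsequence along which $r\to r_\infty$ and the law of $(Z,\phi)$ converges. The function $h(Z)$ converges smoothly on compact sets, to a quadratic form if $r_\infty=0$. The functions $S$ and $\mathcal V$ converge locally uniformly on $\{Z\neq0\}$. We keep the same symbols for the limits.

We first show that the limit has no atom at $Z=0$. For smooth $\psi$ with polynomially bounded derivatives, expand the identity $\alpha^{-1}\mathbb E[\psi(h^+)-\psi(h)]=0$. In the limit,

$$\mathbb E\Big[\psi'(h)\Big(\tfrac12\operatorname{tr}(\Sigma H'')+\tfrac12r_\infty^2\dot Z\cdot H''\dot Z-Z\cdot\nabla h\Big)+\tfrac12\psi''(h)\,\nabla h\cdot\Sigma\nabla h\Big]=0. \tag{10}$$

Take $\psi'(h)=\chi_1(h/\delta)$, where $\chi_1$ has compact support and $\chi_1(0)=1$. Since $|\nabla h|^2\le Kh$, dominated convergence as $\delta\to0$ gives $\Pr(Z=0)=0$. Equations (6) and (9), together with the moment bounds, then imply

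$$\lambda/\Lambda\to\mathbb E[\mathcal L_Z\log N_0]. \tag{11}$$

Next, divide (8) by $\beta$. Since $\Lambda/\beta\to0$, the limit law is invariant under the flow of $Z$ with $\phi$ held fixed. Given $(h,\phi)$, the point $Z$ is therefore distributed uniformly in time along its closed orbit.

We may thus replace $\mathcal L_Z$ by its orbit average $\bar{\mathcal L}_h$. Its coefficients are $\bar{\mathcal V}(h)>0$ and, by Lemma A.1,

$$\bar S(h)=-(\mathcal T'/\mathcal T)(r_\infty^2h)<0.$$

Finally, take $\chi$ in (8) to be a function of $h$. The estimates are uniform for such $\chi$, and the first term of (8) vanishes exactly. Hence, for almost every $h$, the conditional law of $\phi$ integrates $\bar{\mathcal L}_hf$ to zero for all smooth $f$.

The following computation is known (see Pinsky and Wihstutz, 1988). We include it for completeness.

**Lemma B.1.** *Let $\mathcal L=sY_1\partial_{Y_2}+\frac12vY_2^2\partial_{Y_1}^2$, with $s\ne0$ and $v>0$. Suppose a probability measure $\mu$ on the projective line satisfies $\int\mathcal Lf\,d\mu=0$ for all smooth $f$. Then, for every Euclidean norm,*

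$$\int\mathcal L\log\|(Y_1,Y_2)\|\,d\mu=\gamma\,(s^2v)^{1/3}.$$

*Proof.* By the hypothesis, the integral does not depend on the norm. Rescaling $Y_1$ turns $\mathcal L$ into $(s^2v)^{1/3}$ times the operator with $s=v=1$, so consider that case.

In the chart $t=Y_2/Y_1$, we have $\mathcal L=(1+t^3)\partial_t+\frac12t^4\partial_t^2$. Testing with $\delta f(t/\delta)$, for compactly supported $f$ and $\delta\to0$, shows that $\mu$ has no atom at $t=0$.

In the chart $p=Y_1/Y_2$, we have $\mathcal L=-p^2\partial_p+\frac12\partial_p^2$. So $\mu$ has a density with $\frac12\mu'+p^2\mu$ equal to a constant $j$. The only integrable solutions are

$$\mu(p)\propto\int_0^\infty e^{-2t(p-t/2)^2-t^3/6}\,dt.$$

Write the logarithm of the norm as $\log|Y_2|+g(p)$, with $g=\frac12\log(1+p^2)$. The integral of $(\mathcal Lg)\mu$ over $[-L,L]$ is $[\frac12g'\mu-jg]_{-L}^L$. This tends to zero because $g$ is even and $g'\mu\to0$. Since $\mathcal L\log|Y_2|=p$, the answer is

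$$\lim_{L\to\infty}\int_{-L}^Lp\,\mu(p)\,dp=\frac{\int_0^\infty\frac t2\,t^{-1/2}e^{-t^3/6}dt}{\int_0^\infty t^{-1/2}e^{-t^3/6}dt}=\gamma.$$

The integrals can be exchanged because pairing $p$ with $-p$ makes the integrand non-negative. ∎

By (11) and Lemma B.1,

$$\lambda/\Lambda\to\gamma\,\mathbb E\big[(\bar S^2\bar{\mathcal V})^{1/3}\big]\in(0,\infty).$$

Every sequence has such a subsequence, so the two-sided bound follows.

If $r_\infty=0$, then $H''=\operatorname{diag}(|C|s_x,\,As_y)$ and $h=\frac12Z\cdot H''Z$. Averaging over the ellipses gives $\bar S=-\tau$ and $\bar{\mathcal V}=\omega^2\vartheta h$. The average of $\nabla h\cdot\Sigma\nabla h$ is $\vartheta h$.

Equation (10) with $\psi=h^k$ then reads $\mathbb Eh^k=k(\vartheta/4)\,\mathbb Eh^{k-1}$. So $h$ is exponential with mean $\vartheta/4$, and $\mathbb Eh^{1/3}=\Gamma(4/3)(\vartheta/4)^{1/3}$. This gives (3). ∎

## C Proof of Theorem 2

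**Discoordination games.** Theorem 1(i) gives $c_-$. If no suitable $c_+$ and $\alpha_0$ existed, there would be a sequence with $\alpha\to0$, $\beta/\alpha^{2/3}\to\infty$ and $\lambda\le0$. Along a subsequence, $r$ is either bounded or tends to infinity. The first case contradicts Theorem 1(ii). The second contradicts Theorem 3, whose proof does not use this appendix.

**Games with $AC\ge0$.** This case is an instance of synchronization in order-preserving systems (compare Flandoli et al., 2017). Relabel strategies so that $A,C\ge0$. The entries of $M_t$ are then non-negative, so

$$\|M_t\|\le(\partial_{u_0}+\partial_{v_0})(u_t+v_t).$$

Take expectations and integrate over $z_0\in[0,1]^2$. The right side becomes an integral of differences of $\mathbb E(u_t+v_t)$ between opposite edges of the square. By Section 3.3 these differences decay exponentially, at a rate depending on $\alpha$ and $\beta$. Markov's inequality and the Borel–Cantelli lemma give $\lambda<0$.

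**Dominance-solvable games with $AC<0$.** Suppose, without loss of generality, that $|Ay+B|\ge c$ on $[0,1]$. In the stationary state, $u$ is the sum of a term of modulus at least $c\beta/\alpha$ and a centred Gaussian of variance at most $K\beta^2/\alpha$. Hence

$$\mathbb E[x(1-x)]\le\delta^2,\qquad\delta:=K\big(e^{-c\beta/\alpha}+e^{-c/\alpha}\big).$$

In the norm $|\zeta_1|+|\zeta_2|/\delta$, we have $\|M\|\le1-\alpha+K\beta\big(\delta+x(1-x)/\delta\big)$. Thus $\lambda\le-\alpha+K\beta\delta$. This is negative when $\alpha$ is small and $\beta/\alpha$ exceeds a large constant $K_0$.

If instead $\beta\le K_0\alpha$, then $\bar z=(\beta/\alpha)X(\bar z)$ is bounded. The estimate of Section B.2 applies and gives $\lambda/\alpha\to-1$. ∎

## D Proof of Theorem 3

All limits are along a sequence with $r\to\infty$ and $\beta\le\beta_0$. In particular $\alpha\to0$ and $\beta/\alpha=r/\sqrt\alpha\to\infty$.

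### D.1 Structure of the dynamics

Let $x,y$ now denote probability vectors. Choose each player's reference strategy in the support of the equilibrium, and label it 1. Put

$$H=\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y),\qquad J=\begin{pmatrix}0&\tilde\Pi\\-\tilde\Pi^{\mathsf T}&0\end{pmatrix},\qquad\tilde\Pi_{ij}=\Pi_{ij}-\Pi_{i1}-\Pi_{1j}+\Pi_{11}.$$

The components of $\nabla H$ are $x_i-x_i^*$ and $y_j-y_j^*$, for $i,j\ge2$. Hence $X=J\nabla H+X^*$, where $X^*$ is the vector of payoff differences at the equilibrium.

Let $P$ select the coordinates of the strategies in the support, so that $PX^*=0$. Every zero-sum game has an equilibrium in which all unused strategies are strictly worse (Goldman and Tucker, 1956). By uniqueness, the remaining coordinates of $X^*$ are therefore negative.

The matrix $J_s=PJP^{\mathsf T}$ is invertible. Otherwise, a small displacement of $(x^*,y^*)$ along its kernel would give another equilibrium.

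Let $\varrho(z)$ be the total probability that the two players put on unused strategies. Then

$$\nabla H\cdot X\le-c\varrho,\qquad H\ge c|Pz|-K.$$

The eigenvalues of $DX=JH''$ are purely imaginary, so $\det M\ge(1-\alpha)^d$. In particular $\lambda\ge\log(1-\alpha)$, and both $M$ and $M^{-1}$ are bounded. The noiseless map is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism.

Finally,

$$H''=\sum_\nu\pi_\nu\,\nu\nu^{\mathsf T}. \tag{12}$$

There is one term for each unordered pair of strategies of the same player. For Row's pair $\{i,j\}$, the vector $\nu$ is defined by $\nu\cdot z=\log(x_i/x_j)$, and $\pi_\nu=x_ix_j$. Column's terms are analogous. No two of these vectors are parallel. We call the hyperplanes $\nu\cdot z=0$ *walls*.

A discoordination game has the same structure, with $H=H_*$ from Appendix A, $J$ the standard symplectic matrix, $P=I$ and $\varrho=0$. Its weights $|C|$ and $A$ affect only the constants below.

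### D.2 Unused strategies and the pure case

Convexity gives

$$H(z^+)\le(1-\alpha)H\big(z+\hat\beta(X+\xi)\big)+\alpha H(0). \tag{13}$$

**Lemma D.1.** *If $\beta_0$ is small, there is $c_0>0$ such that, with $\ell=c_0\beta/\alpha$, we have $\varrho\le Ke^{-3\ell}$ outside an event of stationary probability $O(\alpha^2)$.*

*Proof.* For a stationary sequence, write $\langle g\rangle=\alpha\sum_{k\ge0}(1-\alpha)^kg_{-1-k}$. By (13),

$$H(z^+)\le(1-\alpha)H-c\beta\varrho+\beta\nabla H\cdot\xi+K\beta^2(1+|\xi|^2)+\alpha H(0).$$

Iterating this inequality and equation (1) gives

$$\tfrac\alpha\beta H(z_0)+c\langle\varrho\rangle\le K\big(\tfrac\alpha\beta+\beta\big)+\langle\eta\rangle,\qquad\tfrac\alpha\beta z_0=J\langle\nabla H\rangle+X^*+\langle\xi\rangle.$$

Here $\eta$ is a martingale difference sequence with bounded fourth moments. By Burkholder's inequality, $\langle\eta\rangle$ and $\langle\xi\rangle$ have fourth moments $O(\alpha^2)$.

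Fix a small $\delta$ and take $\beta_0\le\delta$. Outside an event of probability $O(\alpha^2)$, both averages have modulus at most $\delta$. The first relation then shows that $\frac\alpha\beta Pz_0$ and the unused coordinates of $\langle\nabla H\rangle$ are $O(\delta)$.

Applying $P$ to the second relation and inverting $J_s$ gives $\langle\nabla H\rangle=O(\delta)$. Hence $\frac\alpha\beta z_0=X^*+O(\delta)$, and every unused coordinate of $z_0$ is below $-c\beta/\alpha$. ∎

This is the only place where $\beta_0$ must be small. If the equilibrium is fully mixed, then $\varrho=0$ and the lemma holds for any $\beta_0$.

If the equilibrium is pure, then $\|H''\|\le K\varrho$. So $\lambda\le-\alpha+K\beta(e^{-3\ell}+\alpha^2)$, and $\lambda/\alpha\to-1$.

From now on the equilibrium is not pure. We assume that **$\lambda\le K\alpha$ along a subsequence**, and derive a contradiction.

### D.3 A small exponent bounds the Fisher information

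Let $M(z)$ act on orthonormal frames $\mathbf e=(e_1,\dots,e_d)$ by Gram–Schmidt orthogonalization. That is, $M\mathbf e=\mathbf e^+\mathsf R$, with $\mathsf R$ upper triangular and positive on the diagonal. With respect to Haar probability measure, this action has Jacobian

$$\prod_{i<j}\frac{\mathsf R_{jj}}{\mathsf R_{ii}}\ \ge\ \big(\|M\|\|M^{-1}\|\big)^{-d(d-1)/2}\ \ge\ \Big(\frac{\det M}{\|M\|^d}\Big)^{d(d-1)/2}.$$

The same bound holds for the product $M_t$.

Start $z$ from $\rho$ and $\mathbf e$ from independent Haar measure, and let $f_t$ be their joint density at time $t$. Each $f_t$ is bounded and has $z$-marginal $\rho$. Its entropy $-\int f_t\log f_t$ is therefore finite, and at most that of $f_0$.

Each time step has two stages. The first is a diffeomorphism, which changes the entropy by the mean logarithm of its Jacobian. The second is a Gaussian convolution in $z$, which raises the entropy by some amount $\Delta_t$. Sum over time and apply the Jacobian bound to $M_t$. Since $\det M_t\ge(1-\alpha)^{dt}$,

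$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\Delta_k\le\frac{d^2(d-1)}2\lambda+K\alpha\le K\alpha.$$

By de Bruijn's identity, the derivative of entropy along Gaussian convolution is half the Fisher information. The latter is non-increasing along the convolution (Stam, 1959). Applying this for each fixed frame gives

$$\Delta_t\ge\frac{\beta^2}2\int\frac{\nabla_zf_{t+1}\cdot\Sigma\nabla_zf_{t+1}}{f_{t+1}}.$$

Let $f$ be the average of $f_1,\dots,f_t$, for large $t$. Fisher information is convex, so we may assume that:

- $\int|\nabla_zf|^2/f\le K\alpha/\beta^2$;
- the $z$-marginal of $f$ is $\rho$;
- one time step changes $f$ by at most $\alpha$ in $L^1$.

Expectations now refer to $f$. Put $Z=z/r$ and $q=\nabla_Z\log f$. Then

$$\mathbb E|q|^2\le K,\qquad\mathbb E[\partial_bg]=-\mathbb E[g\,q\cdot b] \tag{14}$$

for every bounded $g(Z,\mathbf e)$ that is Lipschitz along the $Z$-direction $b$.

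Three choices of $g$ give, for $\nu'\ne\nu$,

$$\Pr(|\nu\cdot Z|\le\delta)\le K\delta,\qquad r\,\mathbb E\pi_\nu\le K,\qquad r\,\mathbb E\big[\pi_\nu\mathbf 1_{|\nu'\cdot Z|\le\delta}\big]\le K\sqrt\delta. \tag{15}$$

For the first bound, take $\nu\cdot Z$ clipped to $[-\delta,\delta]$. For the second, take the logistic function of $r\nu\cdot Z$; its derivative along a direction with $\nu\cdot b=1$ is at least $cr\pi_\nu$. For the third, multiply that function by the indicator, choose $b$ with $\nu\cdot b=1$ and $\nu'\cdot b=0$, and use the Cauchy–Schwarz inequality.

In particular, $\mathbb E\|H''\|\le K/r$. Also $\|H''(z+k)\|\le Ke^{K|k|}\|H''(z)\|$ by (12). Expanding (13) to second order and using the stationarity of $\rho$, we obtain

$$\mathbb EH\le H(0)+Kr^2\,\mathbb E\|H''\|\le Kr,\qquad\text{so}\qquad\mathbb E|PZ|\le K. \tag{16}$$

### D.4 Reduction to the equilibrium support

Let $H_s$ be the function $H$ for the game restricted to the support, evaluated at $Pz$. Put $X_s=J_s\nabla H_s$ and $M_s=(1-\alpha)I+\beta J_sH_s''$. On the event of Lemma D.1,

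$$PX=X_s+O(e^{-3\ell}),\qquad PM=M_sP+O(e^{-3\ell}).$$

We extract from the frame a direction that approximately follows $M_s$. Let $s$ be uniform on $[\ell,2\ell]$ and independent of everything else. Put $p_0=0$ and $p_j=\max_{i\le j}|Pe_i|$. Let $k$ be the first index with $p_k>e^{-s}$; it exists because $p_d\ge d^{-1/2}$. Define

$$\zeta=Pe_k/|Pe_k|,\qquad\zeta^+=M_s\zeta/|M_s\zeta|.$$

Let $\tilde p_j$, $\tilde k$ and $\tilde\zeta$ be constructed from the next frame $\mathbf e^+$ as $p_j$, $k$ and $\zeta$ were from $\mathbf e$, with the same $s$.

Both $\mathsf R$ and its inverse are bounded and triangular. On the event above, this gives $\tilde p_j\le K(p_j+e^{-3\ell})$ and $p_j\le K(\tilde p_j+e^{-3\ell})$. So $\tilde k\ne k$ requires $e^{-s}$ to be within a bounded factor of some $p_j$. This has probability $O(1/\ell)$.

If $\tilde k=k$, then

$$Pe_k^+=M_s\big(\mathsf R_{kk}^{-1}Pe_k+O(p_{k-1})\big)+O(e^{-3\ell}),$$

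so $|\tilde\zeta-\zeta^+|\le K(p_{k-1}e^s+e^{-\ell})$. Moreover $p_{k-1}e^s\le\sum_jp_je^s\mathbf 1_{p_je^s\le1}$, and the mean of this sum over $s$ is at most $d/\ell$. Altogether,

$$\mathbb E|\tilde\zeta-\zeta^+|\le K(1/\ell+\alpha^2)=o(\sqrt\alpha).$$

From now on we drop the subscript $s$, and write $Z,q,\xi$ for $PZ,Pq,P\xi$. Thus $X=J\nabla H$, with $J$ skew-symmetric and invertible. Since $\zeta$ depends only on $\mathbf e$ and $s$, equation (14) holds for functions of $(Z,\zeta)$. Equation (15) holds for the restricted game, by the same proof. The approximate stationarity of $f$ gives

$$\mathbb E[\psi(Z^+,\zeta^+)-\psi(Z,\zeta)]=o(\sqrt\alpha),\qquad Z^+=(1-\alpha)Z+\sqrt\alpha\,(X+\xi), \tag{17}$$

for every fixed smooth $\psi$ with compact support. We call such $\psi$ test functions.

### D.5 Tangent vectors must lie along the walls

Define

$$\mathcal D(\psi)=\alpha^{-1/2}\,\mathbb E[\psi(Z,\zeta^+)-\psi(Z,\zeta)].$$

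We have $\mathbb E|Z^+-Z|^2\le K\alpha$, because $\mathbb E|z|^2\le K\beta^2/\alpha^2$. We also have $\mathbb E|\zeta^+-\zeta|\le K/r$. Expanding (17) in $Z$ therefore gives $\mathbb E[X\cdot\nabla_Z\psi]+\mathcal D(\psi)\to0$. Since $X$ is divergence-free, (14) turns this into

$$\mathcal D(\psi)-\mathbb E[\psi\,X\cdot q]\to0. \tag{18}$$

We claim that the two terms vanish separately. More precisely, for every polynomial $g$ in the mixed strategies,

$$\mathbb E[g\psi\,X\cdot q]\to0,\qquad\mathcal D(\psi)\to0. \tag{19}$$

Suppose first that $\psi$ vanishes whenever some $|\nu\cdot Z|\le\delta$. On its support, $\|H''\|\le Ke^{-\delta r}$. Hence $\mathcal D(\psi)=O(re^{-\delta r})$, and (18) gives the claim for $g=1$. A general $g$ converges uniformly on this support to a locally constant function of $Z$, which can be absorbed into $\psi$.

For an arbitrary test function, cut off the region where some $|\nu\cdot Z|\le2\delta$. By (14) and (15), this changes $\mathbb E[g\psi X\cdot q]$ by $O(\sqrt\delta)$. Letting $\delta\to0$ proves the first limit in (19). The second then follows from (18).

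Now fix a wall $\nu$. Let $U_t$ be the action of $I+tJ\nu\nu^{\mathsf T}$ on unit vectors. It is a flow because $\nu\cdot J\nu=0$. Put $\varphi(\zeta)=(\nu\cdot\zeta)^2$. Then

$$\int_0^\infty\varphi(U_t\zeta)\,dt=\int_0^\infty\frac{(\nu\cdot\zeta)^2\,dt}{|\zeta+t(\nu\cdot\zeta)J\nu|^2}\le\frac{\pi|\nu|}{|J\nu|}.$$

Define $\varphi_L(\zeta)=-\int_0^L(1-t/L)\varphi(U_t\zeta)\,dt$. Its derivative along the flow is

$$\varphi-\frac1L\int_0^L\varphi\circ U_t\,dt\ \ge\ \varphi-\frac KL.$$

For $t\ge0$ in a bounded interval, $\varphi\circ U_t\ge c\varphi$. It follows that

$$\varphi_L(U_t\zeta)-\varphi_L(\zeta)\ge t\,\big(c\varphi(\zeta)-K/L\big),$$

with $c$ and $K$ independent of $L$.

Let $\chi(Z)\ge0$ be smooth, compactly supported and zero near all the other walls. On its support, (12) gives $\zeta^+=U_t\zeta+O(\beta e^{-\delta r})$ for some $\delta>0$, with $t=\hat\beta\pi_\nu$. Since $\mathcal D(\chi\varphi_L)\to0$, equation (15) yields

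$$\limsup\ r\,\mathbb E[\chi\,\pi_\nu(\nu\cdot\zeta)^2]\le K/L.$$

Let $L\to\infty$. The last bound in (15) then removes the requirement that $\chi$ vanish near the other walls. Summing over $\nu$ gives $r\,\mathbb E[\chi\,\zeta\cdot H''\zeta]\to0$.

Finally, $|H''\zeta|^2\le\|H''\|\,\zeta\cdot H''\zeta$ and $r\,\mathbb E\|H''\|\le K$. By the Cauchy–Schwarz inequality,

$$r\,\mathbb E\big[\chi\,|H''\zeta|\big]\to0 \tag{20}$$

for every smooth, compactly supported $\chi\ge0$.

### D.6 The contradiction

Let $\zeta^R$ be Row's part of $\zeta$, with entry zero for the reference strategy. Define $\zeta^C$ in the same way for Column. Put

$$a=\sum_i(x_i-x_i^*)\zeta_i^R,\qquad\text{so that}\qquad|\nabla_Za|\le Kr|H''\zeta|.$$

Let $g$ be either $1$ or $a$. By (14) and (19),

$$\mathbb E[X\cdot\nabla_Z(g\psi)]=-\mathbb E[g\psi\,X\cdot q]\to0.$$

By (20), the term containing $\nabla_Zg$ tends to zero. So $\mathbb E[g\,X\cdot\nabla_Z\psi]\to0$.

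Choose $\psi=F(\zeta)Z_j\chi(Z/L)$, with $F$ smooth and $\chi=1$ on the unit ball. Its $Z$-gradient is bounded uniformly in $L$. By (16), $\Pr(|Z|>L)\le K/L$. Letting $L\to\infty$ gives $\mathbb E[gF(\zeta)X_j]\to0$ for every $j$. Since $J$ is invertible,

$$\mathbb E[g\,F(\zeta)(x_i-x_i^*)]\to0\qquad\text{for every }i. \tag{21}$$

Take $g=a$ and $F=\zeta_i^R$ in (21), and sum over $i$. This gives $\mathbb Ea^2\to0$. Next take $g=1$ and $F=(\zeta_i^R-x^*\cdot\zeta^R)^2$, and sum again. This gives

$$\mathbb E\big[\operatorname{Var}_x(\zeta^R)+a^2-\operatorname{Var}_{x^*}(\zeta^R)\big]\to0,$$

where $\operatorname{Var}_x$ is the variance of the entries under the probability vector $x$.

But $\mathbb E\operatorname{Var}_x(\zeta^R)\le K\,\mathbb E\|H''\|\to0$. Hence $\mathbb E\operatorname{Var}_{x^*}(\zeta^R)\to0$. The same argument gives $\mathbb E\operatorname{Var}_{y^*}(\zeta^C)\to0$.

On the support, $x^*$ and $y^*$ are strictly positive. So $\operatorname{Var}_{x^*}(\zeta^R)+\operatorname{Var}_{y^*}(\zeta^C)$ is a fixed positive definite quadratic form in $\zeta$. Its mean cannot tend to zero, because $|\zeta|=1$. This contradiction shows that $\lambda/\alpha\to+\infty$. ∎
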